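# Constant barrier updates in a full-Newton step interior-point algorithm for $P_*(\kappa)$-LCP: stability, chaos and the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-Newton step algorithm of Kheirfam and Haghighi with a barrier update $\theta$ that depends on neither the dimension nor $\kappa$. Call $\theta$ admissible if, on every strictly feasible $P_*(\kappa)$ linear complementarity problem, all runs that start close enough to the central path, with a small enough barrier parameter, remain strictly feasible. Every $\theta<(16-2\sqrt{19})/15=0.4854\ldots$ is admissible, and the supremum of the admissible values is $(\sqrt5-1)/2$. However, these values do not form an interval. In $(0,0.59)$, and up to a number $\theta_2\in(0.59,0.6)$, they contain an open dense set, while the inadmissible values below $\theta_2$ have positive measure. For almost every $\theta<\theta_2$, admissibility is equivalent to the critical orbit of an explicit interval map converging to an attracting cycle.

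**Keywords:** interior-point methods, $P_*(\kappa)$-linear complementarity problem, full-Newton step, barrier update, unimodal maps

## 1. Introduction

The linear complementarity problem (LCP) with data $M\in R^{n\times n}$ and $q\in R^n$ asks for vectors satisfying

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

Products, quotients and functions of vectors are taken entrywise, and $e$ is the all-one vector. We assume that (1) has a strictly feasible point and that $M$ is a $P_*(\kappa)$-matrix. This means that, for every $x$, the negative terms among the $x_i(Mx)_i$ have total modulus at most $1+4\kappa$ times the sum of the positive ones.

Kojima et al. [13] obtained the iteration bound $O((1+\kappa)\sqrt nL)$ for this class. Roos et al. [20] developed the full-Newton step method for linear optimization (LO), and Wang et al. [23] carried it over to $P_*(\kappa)$-LCP. Darvay [6] generated other directions by transforming the centering equation. With the transformation $\sqrt t/(2(1+\sqrt t))$, Kheirfam and Haghighi [12] found the direction studied here and proved that $\theta=1/((4+7\kappa)\sqrt n)$ is safe for $n\ge4$. Recently, E.-Nagy and Végh [8] replaced $\kappa$ by its optimally rescaled value. Ma et al. [15] showed how to reduce the gap by a constant factor in $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ iterations.

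In these results the guaranteed progress per iteration deteriorates with $n$ and $\kappa$. Fast local rates are known for methods that choose their steps adaptively, under strict complementarity [16] or with higher-order directions [21]. Yet the experiments in [12] succeed with the fixed value $\theta=0.05$, and give the same final gap for every $\kappa$ tested. This suggests a question: which constants $\theta$ are eventually safe on all $P_*(\kappa)$-LCPs?

One would expect a threshold. We prove that there is none: a value may be safe on every problem while smaller values, arbitrarily near it, fail on an LO problem. The answer is governed by the orbit of $v=1$ under

$$f(v)=\sqrt{\frac{v+v^2-v^3}{1-\theta}}.$$

If this orbit tends to an attracting cycle, then $\theta$ is eventually safe, without assuming uniqueness or strict complementarity (Theorem 1). For integer $M$, the same analysis covers the whole central path outside $O(n^2)$ windows whose logarithmic length is bounded independently of $q$. If the orbit is expanding in the sense of Sect. 2.3, the algorithm leaves the positive orthant on a skew-symmetric problem (Theorem 2). Theorem 3 describes the resulting set of values of $\theta$.

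The closest earlier work concerns affine scaling. Castillo and Barnes [5] found chaos on a particular LO problem, and Bruin et al. [4] studied chaotic quadratic maps derived from primal-dual affine scaling. Here chaos destroys feasibility, and for almost every $\theta<\theta_2$ it is the only obstruction. Our lemmas on the sizes of the variables build on ideas of Illés et al. [11], Vavasis and Ye [22], and Monteiro and Tsuchiya [17].

Sect. 2 presents the algorithm and two scalar maps. Sect. 3 contains the analysis. Sect. 4 explains the figures reported in [12], and Sect. 5 concludes.

## 2. The algorithm with a constant update

### 2.1. The full-Newton step

For a strictly feasible pair and $\mu>0$, let $v=\sqrt{xs/\mu}$ and $\delta(x,s;\mu)=\|e-v^2\|$. In terms of $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the direction of [12] is given by $\Delta s=M\Delta x$ and $d_x+d_s=e-v^2$. The last equation can be written as

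$$\frac{\Delta x}{x}+\frac{\Delta s}{s}=v^{-1}-v=g(y),\qquad y:=\log v^2,\quad g(y):=-2\sinh\frac y2. \tag{2}$$

A *run* starts from a strictly feasible $(x^0,s^0)$ and $\mu_0>0$, and repeats

$$x^{k+1}=x^k+\Delta x,\qquad s^{k+1}=s^k+\Delta s,\qquad \mu_{k+1}=(1-\theta)\mu_k .$$

**Definition 1.** A number $\theta\in(0,1)$ is *admissible* if, for every strictly feasible $P_*(\kappa)$-LCP with any $n$ and $\kappa$, there are $\tau,\bar\mu>0$ such that every run with $\mu_0\le\bar\mu$ and $\delta(x^0,s^0;\mu_0)\le\tau$ stays strictly feasible forever.

### 2.2. Two scalar maps

Put $\varphi=(1+\sqrt5)/2$, $\rho=\sqrt{1-\theta}$ and

$$P(v)=v+v^2-v^3=v(\varphi-v)(v+\varphi-1)=1-(1-v)^2(1+v).$$

If one member of a pair $(x_i,s_i)$ takes the whole relative step in (2), then $v_i$ is mapped to $f(v_i)$. If the two members share it equally, then $v_i$ is mapped to $\hat f(v_i)$. Here

$$f(v)=\frac{\sqrt{P(v)}}{\rho},\qquad \hat f(v)=\frac{1+2v-v^2}{2\rho}.$$

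Let $a_0=b_0=1$, $a_{k+1}=f(a_k)$ and $b_{k+1}=\hat f(b_k)$.

Suppose that $\theta<1/\varphi$, or equivalently $a_1=1/\rho<\varphi$. The map $f$ increases on $(0,1]$, where $f(v)\ge v/\rho$, and decreases on $[1,\varphi)$. Hence all $a_k$ lie in $[\min\{1,a_2\},a_1]\subset(0,\varphi)$.

On $[1,1/\rho]$ the map $\hat f$ decreases from $1/\rho$, and

$$|\hat f'|\le(1-\rho)/\rho^2<1. \tag{3}$$

So all $b_k$ lie in $[1,1/\rho]$.

With $g$ and $g'$ evaluated at $\log v^2$, define

$$m(v)=1+\frac{g'}{1+g}=\frac{vf'(v)}{f(v)}=\frac{(1-v)(1+3v)}{2(1+v-v^2)},$$

$$\ell(v)=1+g'=-\frac{(1-v)^2}{2v},\qquad \hat m(v)=1+\frac{g'}{1+g/2}=\frac{v\hat f'(v)}{\hat f(v)}.$$

Write $m_k=m(a_k)$, $\ell_k=\ell(a_k)$ and $\hat m_k=\hat m(b_k)$. Since $|\ell|=|m|(1+g)|1-v|/(1+3v)$ and $1+g=\rho^2f^2/v^2$, we have

$$|\ell_k|\le|m_k|\,a_{k+1}^2/a_k^2. \tag{4}$$

### 2.3. Attracting and expanding updates

**Definition 2.** Let $\theta<1/\varphi$. We call $\theta$ *attracting* if $(a_k)$ converges to a periodic orbit of $f$ whose multiplier has modulus less than one. We call it *expanding* if $m_j\neq0$ for all $j\ge1$ and, for some $\sigma>0$,

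$$\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\log\Big(|m_j|\min\{1,|m_j|/\sigma\}\Big)>0. \tag{5}$$

Attracting cycles persist under perturbation, so the attracting values form an open set. For such a value, the product of the $m_j$ over one period tends to the multiplier. Together with (3) and (4), this gives $C>0$ and $\lambda<1$ such that

$$\prod_{j=i}^{k-1}|m_j|,\quad \prod_{j=i}^{k-1}|\ell_j|,\quad \prod_{j=i}^{k-1}|\hat m_j|\ \le\ C\lambda^{k-i}\qquad(0\le i\le k). \tag{6}$$

## 3. Analysis of the algorithm

### 3.1. The three sizes of the variables

Write $z=(x,s)\in R^{2n}$, and let $j'$ be the index complementary to $j$. Put $A=[-M\ \ I]$, $W=\ker A$ and $W_z=\{h:zh\in W\}$. For $h=(h_x,h_s)$, let $\mathcal Sh=h_x+h_s$.

An *elementary vector* is a nonzero vector of $W$ with minimal support. Every $w\in W$ is a sum of at most $2n$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $w$ [19]. Let $\chi\ge1$ be the largest ratio between the moduli of two nonzero entries of an elementary vector, and put $H=2n\chi$.

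Let $\mathcal B$ be the finite set of moduli of nonzero entries of the basic solutions of $Az=q$, feasible or not. We call $\mu$ *$\Gamma$-free* if no product $\beta\beta'$ with $\beta,\beta'\in\mathcal B$ lies in $[\mu/\Gamma,\Gamma\mu]$. Every sufficiently small $\mu$ is $\Gamma$-free.

Throughout this subsection $z$ is strictly feasible and, for some $c\ge1$,

$$c^{-1}e\le xs/\mu\le ce. \tag{7}$$

The first lemma compares the Newton direction with an approximate one.

**Lemma 1.** *For each $r\in R^n$ there is a unique $h=\mathcal N_zr\in W_z$ with $\mathcal Sh=r$. For every $u\in R^{2n}$,*

$$\|\mathcal N_zr-u\|\le3c\sqrt{1+2\kappa}\,\big(\|r-\mathcal Su\|+\operatorname{dist}(u,W_z)\big).$$

**Proof.** For $h\in W_z$, put $d_x=vh_x$, $d_s=vh_s$ and $p=d_x+d_s$. The positive entries of $d_xd_s$ sum to at most $\|p\|^2/4$, so $d_x^Td_s\ge-\kappa\|p\|^2$. Thus $\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\|p\|^2$, which gives $\|h\|\le c\sqrt{1+2\kappa}\,\|\mathcal Sh\|$. Since $\dim W_z=n$, existence and uniqueness follow.

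If $\tilde u$ is the projection of $u$ onto $W_z$, then $\mathcal N_zr-u=\mathcal N_z(r-\mathcal S\tilde u)+\tilde u-u$. The estimate follows from $\|\mathcal S\|=\sqrt2$. □

Choose a basis $B$ of $A$ that maximizes $\prod_{i\in B}z_i$, and let $z^B$ be its basic solution. For $j\notin B$, let $w^j$ be the elementary vector supported in $B\cup\{j\}$ with $w^j_j=1$. By the choice of $B$, $w^j_i\ne0$ implies $z_j\le z_i$. Therefore

$$z=z^B+\sum_{j\notin B}z_jw^j,\qquad |z^B|\le Hz. \tag{8}$$

Variables whose sizes are far from $\mathcal B$ nearly agree with a vector of $W$.

**Lemma 2.** *Let $0<t_1\le t_2$ and $\mathcal B\cap[t_1,Ht_2]=\emptyset$. Then some $w\in W$ satisfies $|w|\le Hz$, $w_j=0$ if $z_j<t_1$, and $|w_j-z_j|\le Ht_1$ if $z_j\in[t_1,t_2]$.*

**Proof.** Let $w$ be the part of the sum in (8) with $z_j\in[t_1,t_2]$. Only the last claim for basic indices needs an argument. If $i\in B$ and $z_i\in[t_1,t_2]$, then $|z_i^B|\le Ht_2$, and hence $|z_i^B|<t_1$. The other terms of $z_i-w_i$ have $z_j<t_1$, so $|z_i-w_i|\le(1+n\chi)t_1$. □

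We now determine the possible sizes of a complementary pair. Put

$$E=8c^2(1+4\kappa)nH^2,\qquad R=c^2EH.$$

**Lemma 3.** *In each complementary pair, either one member is within a factor $R$ of an element of $\mathcal B$, or both members are within a factor $R$ of $\sqrt\mu$.*

**Proof.** Suppose that a pair violates the claim, and let $z_i$ be its larger member. By (7), $z_i>cE\sqrt\mu$. Consider the intervals

$$[t_1,t_2]=[z_i/E,\ Ez_i],\qquad [t_1',t_2']=[\mu/(ct_2),\ c\mu/t_1],$$

and note that $t_2'<t_1$. Every point of $[t_1,Ht_2]$ is within a factor $R$ of $z_i$, and every point of $[t_1',Ht_2']$ is within a factor $R$ of $z_{i'}$. So Lemma 2 applies to both intervals and yields vectors $w$ and $w'$. Let $J=\{j:z_j\in[t_1,t_2]\}$. For $j\in J$ we have $z_{j'}\in[t_1',t_2']$.

Since $w_i\ge z_i/2$, the sign-preserving decomposition of $w$ contains an elementary vector $\tilde w$ with $\tilde w_i\ge z_i/(4n)$. Its nonzero entries have modulus at least $z_i/(2H)>Ht_1$. As $w_j\ge-Ht_1$ on $J$, it follows that $\tilde w\ge0$ on $J$. Also $\tilde w_j=0$ when $z_j<t_1$. Rescale $\tilde w$ so that $\tilde w_i=t_2$, and put $h=(\tilde w-w')/z\in W_z$.

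Outside $J$ we have $|h_j|\le2H$. For $j\in J$,

$$h_j\ge-H,\qquad |h_j|\le2Ht_2/z_j,\qquad |h_{j'}+1|\le Ht_1'/z_{j'}\le Hz_j/t_2,$$

so that $h_jh_{j'}\le-h_j+2H^2$. Hence every complementary product of $h$ is at most $4H^2$. Moreover, $h_i\ge E-H$ gives $h_ih_{i'}\le3H^2-E$. The $P_*(\kappa)$ inequality for $zh$ now implies $E-3H^2\le4c^2(1+4\kappa)nH^2$, contrary to the choice of $E$. □

Let $0<\eta\le1$ and $L=2\sqrt nH/\eta$. Suppose that $\mu$ is $\Gamma$-free with

$$\Gamma\ge(cR)^4L^2. \tag{9}$$

Let $I_0$ consist of the indices $j$ for which $z_j$ is within a factor $R$ of $\mathcal B$. Let $I_1$ consist of their complements, and $I_{1/2}$ of the remaining indices. By Lemma 3 and (7), the variables of these classes lie within a factor $cR$ of the respective sets

$$\mathcal B,\qquad \mu/\mathcal B,\qquad \{\sqrt\mu\}. \tag{10}$$

These sets are separated from one another by a factor greater than $\sqrt\Gamma$. Thus the classes are disjoint, and variables in different classes differ by a factor greater than $L$. A variable outside $I_0$ also differs from every element of $\mathcal B$ by a factor greater than $L$.

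The next lemma says that $W_z$ almost splits along these classes.

**Lemma 4.** *Let $\alpha\in R^{2n}$ be constant on each class. Then*

$$\operatorname{dist}(\alpha h,W_z)\le\eta\|\alpha\|_\infty\|h\|\qquad(h\in W_z).$$

*If $\alpha$ vanishes on $I_0$, then also $\operatorname{dist}(\alpha,W_z)\le\eta\|\alpha\|_\infty$.*

**Proof.** Assume $\|\alpha\|_\infty=1$. Let $N$ be the complement of $B$, and put $T_{ij}=z_jw_i^j/z_i$ for $i\in B$, $j\in N$. Then $W_z=\{h:h_B=Th_N\}$, so $\operatorname{dist}(u,W_z)\le\|u_B-Tu_N\|$.

If $i$ and $j$ lie in different classes, then $|T_{ij}|\le\chi/L$. For $u=\alpha h$ the residual has entries $\sum_jT_{ij}(\alpha_i-\alpha_j)h_j$, so its norm is at most $H\|h\|/L$.

For $u=\alpha$, equation (8) shows that the entries are

$$\alpha_iz_i^B/z_i+\sum_jT_{ij}(\alpha_i-\alpha_j).$$

If $i\notin I_0$, then $|z_i^B|\le Hz_i\le Lz_i$ forces $|z_i^B|<z_i/L$. Each entry therefore has modulus at most $2H/L$. □

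### 3.2. Attracting updates

In this subsection the constants in $O(\cdot)$ depend only on $\theta$.

**Theorem 1.** *Let $\theta$ be attracting. There are $c\ge4$, $C_\theta>0$ and $\tau_\theta>0$, depending only on $\theta$, with the following property. For any strictly feasible $P_*(\kappa)$-LCP, put*

$$\tau=\tau_\theta(1+\kappa)^{-3/2},\qquad \Gamma=C_\theta\big((1+\kappa)n\chi\big)^{19}.$$

*If $\delta(x^0,s^0;\mu_0)\le\tau$ and $\mu_0,\dots,\mu_k$ are $\Gamma$-free, then the iterates $z^1,\dots,z^{k+1}$ are strictly feasible and satisfy (7). In particular, $\theta$ is admissible.*

**Proof.** Choose $c\ge4$ so that all $a_j^2$ and $b_j^2$ lie in $[2/c,c/2]$. Let $\bar\kappa=1+\kappa$, $r=\varepsilon_0/\bar\kappa$ and $\eta=r^2$, where $\varepsilon_0>0$ is small in terms of $\theta$. For large $C_\theta$, condition (9) holds.

Using the classes of $z^0$, define a model run. Let $\bar y^j$ equal $\log b_j^2$ on the pairs in $I_{1/2}$ and $\log a_j^2$ on the other pairs. Let $\bar h^j$ equal $0$ on $I_0$, $g(\log a_j^2)$ on $I_1$, and $g(\log b_j^2)/2$ on $I_{1/2}$. The entries of $e+\bar h^j$ lie between two positive constants, and

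$$\mathcal S\bar h^j=g(\bar y^j),\qquad \bar y^{j+1}=\bar y^j+\mathcal S\log(e+\bar h^j)-\log(1-\theta)e.$$

The true run satisfies the same equations without bars, where $h^j=\mathcal N_{z^j}g(y^j)$ and $z^{j+1}=z^j(e+h^j)$. We measure its deviation from the model by

$$u^j=\mathcal N_{z^j}(y^j-\bar y^j).$$

Assume inductively that, up to step $j\le k$, the iterates are strictly feasible, satisfy (7), have the same classes, and have deviation at most $r$ in norm. We drop the index $j$.

Let $\gamma\in R^{2n}$ have the entry $g'(\bar y_i)$ at both members of the $i$th pair. It is constant on each class, and Taylor's formula gives

$$g(y)=\mathcal S(\bar h+\gamma u)+O(r^2).$$

All errors are in the Euclidean norm. By Lemma 4, $\bar h+\gamma u$ is within $O(r^2)$ of $W_z$. Lemma 1 then yields

$$h=\bar h+\gamma u+O(\sqrt{\bar\kappa}\,r^2).$$

In particular, $\|h-\bar h\|=O(r)$. For small $\varepsilon_0$, the entries of $e+h$ therefore lie between two positive constants, and $z^+>0$. Furthermore,

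$$y^+-\bar y^+=\mathcal S(\alpha u)+O(\sqrt{\bar\kappa}\,r^2),\qquad \alpha:=e+\frac{\gamma}{e+\bar h}.$$

This difference is $O(r)$, so $z^+$ satisfies (7). The vector $\alpha$ equals $\ell_j$, $m_j$ and $\hat m_j$ on $I_0$, $I_1$ and $I_{1/2}$, respectively.

We have $W_{z^+}=W_z/(e+h)$ and $(e+h)\alpha u=(e+\bar h)\alpha u+O(r^2)$. Hence Lemma 4 gives $\operatorname{dist}(\alpha u,W_{z^+})=O(r^2)$. Applying Lemma 1 at $z^+$, we obtain

$$u^+=\alpha u+O(\bar\kappa r^2)=\alpha u+O(\varepsilon_0r).$$

Iterating this relation and using (6),

$$\|u^{j+1}\|\le C\|u^0\|+O(\varepsilon_0r)=O(\sqrt{\bar\kappa}\,\tau)+O(\varepsilon_0r)\le r,$$

provided that first $\varepsilon_0$ and then $\tau_\theta$ are chosen small enough.

Finally, one step changes the variables and the sets (10) by factors bounded in terms of $\theta$. If $\mu_{j+1}$ is $\Gamma$-free, a change of class would require a factor of order $L\ge\varepsilon_0^{-2}$. So the classes persist, and the induction is complete. □

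For integer matrices, few values of $\mu$ are excluded, whatever $q$ is. The counting argument below is a variant of one due to Goemans; see [18].

**Lemma 5.** *Let $M$ be an integer matrix whose minors have modulus at most the integer $\Delta\ge1$. Then $\chi\le\Delta$. For every $q\in R^n$, the values of $\mu$ that are not $\Gamma$-free are covered by $2n^2$ intervals, each with endpoint ratio $(6n\Delta^2\Gamma)^2$.*

**Proof.** By Cramer's rule, $\chi\le\Delta$, and each element of $\mathcal B$ is a number $|p^Tq|$ divided by an integer in $[1,\Delta]$, where $p\in Z^n$ and $\|p\|_\infty\le\Delta$.

Let $K=6n\Delta$. Suppose that $2n$ positive numbers of the form $|p^Tq|$ satisfy $t_{i+1}\ge Kt_i$. Then the $K^{2n}$ sums $\sum k_it_i$ with $k_i\in\{0,\dots,K-1\}$ are distinct. Each is an integer combination of the entries of $q$ with coefficients of modulus at most $2nK\Delta$. This is impossible, because $(4nK\Delta+1)^n<K^{2n}$.

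Thus fewer than $2n$ intervals of ratio $K\Delta$ cover $\mathcal B$. It remains to take their pairwise products and enlarge each by the factor $\Gamma$ at both ends. □

This allows an attracting $\theta$ to be used from any $\mu_0$, with a safeguard. Whenever a step loses strict feasibility or violates (7), discard it and recenter to $\delta\le\tau$ at the current $\mu$. We may assume $\tau\le1/(2+4\kappa)$.

**Corollary 1.** *Let $\theta$ be attracting, let $M$ be as in Lemma 5, and suppose that $\delta(x^0,s^0;\mu_0)\le\tau$. For $0<\epsilon<n\mu_0$, the safeguarded algorithm reaches $x^Ts\le\epsilon$ within*

$$O\Big(\log\frac{n\mu_0}{\epsilon}+(1+\kappa)n^{5/2}\log\big(2n\Delta(1+\kappa)\big)\Big)$$

*Newton steps.*

**Proof.** For $\omega\in[1/c,c]^n$, the matrix $\operatorname{diag}(\omega)^{-1}M$ is $P_*(\kappa')$ with $1+4\kappa'=c^2(1+4\kappa)$. By [12, Lemmas 2 and 3], if $\delta(x,s/\omega;\mu)\le1/(2+4\kappa')$, a full step for the rescaled problem is strictly feasible and at least halves this quantity.

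To recenter, move $\log\omega$ from $\log v^2$ to $0$ in $O((1+\kappa)\sqrt n)$ equal stages, taking one such step per stage. With a suitable constant, each change of $\omega$ raises the proximity by at most $1/(4+8\kappa')$. Another $O(\log(2+\kappa))$ steps give $\delta\le\tau$.

The step after a recentering is accepted, since it gives $v^2\in[3/4,4]^n$ after the update. So each $\mu_k$ is tried at most twice. By Theorem 1, every stretch that ends in a discarded step involves a $\mu_k$ that is not $\Gamma$-free. By Lemma 5, there are $O(n^2\log(2n\Delta(1+\kappa)))$ such values. Each accepted step multiplies $\mu$ by $1-\theta$, and $x^Ts\le cn\mu$. □

### 3.3. Expanding updates

For the converse, we let two groups of variables follow nearby orbits of $f$, and let one further variable amplify their difference. The times selected in the proof are a form of the hyperbolic times of [1].

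**Theorem 2.** *Let $\theta$ be expanding. There is a strictly feasible LCP with a skew-symmetric matrix such that, for every $\mu_0>0$ and every $\tau>0$, some run with $\delta(x^0,s^0;\mu_0)\le\tau$ loses strict feasibility. In particular, $\theta$ is not admissible.*

**Proof.** *The problem.* Let $K,N$ be positive integers, and put $\beta_1=1+K$, $\beta_2=-K$ and $\nu=1/N$. Take an index $0$ and two groups $J_1,J_2$ of $N$ indices each, and set

$$s_0=\nu\sum_{l=1}^2\beta_l\sum_{i\in J_l}x_i,\qquad s_i=1+\nu\beta_l(1-x_0)\quad(i\in J_l).$$

The matrix is skew-symmetric. The $\mu$-center has $x_0=s_i=1$ and $s_0=x_i=\mu$ for $i\neq0$.

By uniqueness, the Newton step preserves the form $x_i=\mu X_l$ $(i\in J_l)$. Put $X_0=\beta_1X_1+\beta_2X_2$, $S_l=1+\nu\beta_l(1-x_0)$ and $G(t)=2+t^{-1/2}-t^{1/2}$. By (2), one iteration solves

$$\rho^2\frac{X_l^+}{X_l}+\frac{S_l^+}{S_l}=G(X_lS_l)\quad(l=1,2),\qquad \rho^2\frac{X_0^+}{X_0}+\frac{x_0^+}{x_0}=G(x_0X_0). \tag{11}$$

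This linear system for $(X_1^+,X_2^+,x_0^+)$ does not involve $\mu$. It is triangular and nonsingular at $\nu=0$. For every $\nu$ it has the orbit $(a_j^2,a_j^2,1)$.

At time $j$ use the coordinates

$$\zeta=(u_1,u_2,\omega),\qquad u_l=\log(X_l/a_j^2),\quad \omega=(x_0-1)/a_j^2,$$

with the maximum norm. Substitution shows that the linearization of (11) is solved, for every $\nu$, by $u_l^+=m_ju_l$ and $x_0^+-1=\ell_j(x_0-1)$. By compactness, there are $r_K,C_K>0$ such that, for all $j$, all small $\nu$ and $\|\zeta\|\le r_K$,

$$\|\zeta^+-\Lambda_j\zeta\|\le C_K\|\zeta\|^2,\qquad \Lambda_j=\operatorname{diag}\big(m_j,\ m_j,\ \ell_ja_j^2/a_{j+1}^2\big). \tag{12}$$

By (4), the third entry of $\Lambda_j$ has modulus at most $|m_j|$.

*Choice of times.* Choose $\lambda\in(0,1)$ so that $-\log\lambda$ is smaller than the left side of (5). The sums

$$\sum_{1\le j<k}\log\big(\lambda|m_j|\min\{1,|m_j|/\sigma\}\big)$$

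are unbounded above, so they attain a new maximum for infinitely many $k$. Take such a $k$, and put

$$D_j=m_1\cdots m_{j-1},\qquad t=\frac{2\log(1+1/K)}{1+\lambda},\qquad E_j=t\,|D_j/D_k|,$$

with $D_1=1$. For $1\le j<k$ we then have

$$E_j\le t\lambda^{k-j},\qquad E_j^2/E_{j+1}\le t\lambda^{k-j}/\sigma. \tag{13}$$

Choose $p\in\{(-1,0),(0,-1)\}$ with $\operatorname{sgn}(D_k)(p_2-p_1)=1$, and start from $\zeta^0=\sqrt{2E_1}\,(p,0)$. For fixed $K$ and $N$, this point tends to the $\mu_0$-center as $k\to\infty$.

Suppose that the run stays strictly feasible. Put $\hat\zeta^j=\operatorname{sgn}(D_j)\zeta^j/E_j$ and $\gamma=(1-\lambda)/8$. We shall prove that

$$\|(\hat u_1^j,\hat u_2^j)-p\|\le\gamma\qquad(1\le j\le k). \tag{14}$$

This gives a contradiction. Indeed, $X_0=X_1(1+K-K\exp(u_2-u_1))$ is positive exactly when $u_2-u_1<(1+\lambda)t/2$. At $j=k$, however, (14) gives $u_2-u_1\ge(1-2\gamma)t>(1+\lambda)t/2$.

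For $j<k$, (13) and (14) give $u_2-u_1\le(1+2\gamma)\lambda t<(1+\lambda)t/2$, and hence

$$X_0\ge c_K>0. \tag{15}$$

To prove (14), we choose $K$, an integer $T$, $N$ and $k$, in this order, each sufficiently large.

*The first step.* Here $\Lambda_0=0$. At $\nu=0$,

$$u_l^+=\log P(\exp(u_l/2))=-u_l^2/2+O(|u_l|^3).$$

Smooth dependence on $\nu$ gives $(\hat u_1^1,\hat u_2^1)=p+O_K(\nu+\sqrt{E_1})$. The error is at most $\gamma/4$ for large $N$ and $k$. Also $|\hat\omega^1|\le2C_K$ by (12).

*The steps $1\le j<k-T$.* Put $C_K'=2C_K+2$, and choose $T$ so that

$$C_K't\lambda^T\le r_K,\qquad \frac{C_KC_K'^2\,t\lambda^T}{\sigma(1-\lambda)}\le\frac\gamma4 .$$

As long as $\|\hat\zeta^j\|\le C_K'$, estimate (12) applies. One step then changes each $\hat u_l$, and increases $|\hat\omega|$, by at most $C_KC_K'^2E_j^2/E_{j+1}$. By (13), these quantities sum to at most $\gamma/4$. By induction, up to time $k-T$ we have $\|\hat\zeta^j\|\le C_K'$, and the error in (14) is at most $\gamma/2$.

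*The last $T$ steps.* As long as (14) holds, the last equation of (11), the positivity of $X_0^+$, and (15) give

$$0<x_0^+\le2x_0+\sqrt{x_0/c_K}.$$

So $x_0$ and $x_0^+$ are bounded in terms of $K$ and $T$, and $S_l,S_l^+=1+O_{K,T}(\nu)$. Since $|u_l|\le2E_j\le2t$ is small, the first two equations of (11) yield

$$|u_l^+-m_ju_l|\le C_0E_j^2+O_{K,T}(\nu),$$

where $C_0$ depends only on $\theta$.

After division by $E_{j+1}$, the first terms sum to at most $C_0t/(\sigma(1-\lambda))$. This is at most $\gamma/4$ for large $K$. Moreover, $E_{j+1}\ge t\,(1+\sup_i|m_i|)^{-T}$, so the second terms contribute at most $\gamma/4$ for large $N$, independently of $k$. This proves (14). □

### 3.4. The set of admissible updates

It remains to locate the attracting and the expanding values. Write $\operatorname{Sch}F=F'''/F'-\frac32(F''/F')^2$, so that

$$\operatorname{Sch}(F\circ Q)=(\operatorname{Sch}F\circ Q)\,Q'^2+\operatorname{Sch}Q .$$

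A unimodal map is *Collet–Eckmann* if the derivatives of its iterates at the critical value grow exponentially. We use three known results.

**(A)** (Singer; see [7, Theorem II.6.1].) For a $C^3$ self-map of a compact interval with negative Schwarzian derivative, the immediate basin of every nonrepelling cycle contains a critical point or an endpoint.

**(B)** Consider an analytic family, over a compact parameter interval, of even self-maps $\Phi$ of $[-1,1]$. Suppose that each has negative Schwarzian derivative, a repelling fixed point at $-1$, and a unique critical point at $0$, which is nondegenerate. Suppose that some member has a hyperbolic attracting cycle. Then such members are dense, by [2, Theorem C] combined with [10, 14]. Almost every other member is Collet–Eckmann and satisfies

$$\lim_{\sigma\to0}\ \liminf_{k\to\infty}\frac1k\sum_{1\le j\le k,\ |\Phi^j(0)|<\sigma}\log|\Phi'(\Phi^j(0))|=0, \tag{16}$$

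by [3, Theorems A and B].

**(C)** (Gao and Shen [9].) Let $F_t$ be a $C^3$ family of self-maps of a compact interval. Suppose that all cycles of $F_{t_0}$ are repelling and that its only critical point $y_0$ is interior and nondegenerate. Put $y_j=F_{t_0}^j(y_0)$. If

$$\sum_{j\ge0}\frac1{|(F_{t_0}^j)'(y_1)|}<\infty\qquad\text{and}\qquad\sum_{j\ge0}\frac{\partial_tF_t(y_j)|_{t=t_0}}{(F_{t_0}^j)'(y_1)}\ne0,$$

then $t_0$ is a Lebesgue density point of the Collet–Eckmann parameters.

The positive fixed point of $f$ is $v_*=(\theta+\sqrt{\theta^2+4})/2$. Its multiplier $m(v_*)$ is negative, and it exceeds $-1$ exactly when $5v_*^2-4v_*-3<0$. This is equivalent to

$$\theta<\theta_1:=\frac{16-2\sqrt{19}}{15}.$$

For $\theta>\theta_1$ we have $m(v_*)<-1$. The function $\xi(v)=(v-1)\sqrt{1+v}$ maps $(0,\varphi)$ diffeomorphically onto $(-1,1)$, and $\xi^2=1-P$. Put $\xi_*=\xi(v_*)$.

The following lemma supplies the hypotheses of (A) and (B).

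**Lemma 6.** *The map $F(w)=P(\sqrt w)/\rho^2$ has negative Schwarzian derivative for $w>1$, and $a_2\ge1$ for $\theta\le1/2$. There is $\theta_2\in(0.59,0.6)$ such that, for $\theta\in(\theta_1,\theta_2]$, the map $\Phi=\xi\circ f\circ f\circ\xi^{-1}$ on $[-\xi_*,\xi_*]$, rescaled by the factor $-\xi_*$, is of the kind described in (B). At $\theta_2$ we have $\xi(a_2)=-\xi_*$, and so $a_3=v_*$.*

**Proof.** For $u=\sqrt w>1$,

$$\operatorname{Sch}P(u)=-\frac{3}{2(u-1)^2}-\frac{3}{2(u+1/3)^2}-\frac1{(u-1)(u+1/3)}<-\frac3{2u^2}.$$

Hence $\operatorname{Sch}F(w)=(u^2\operatorname{Sch}P(u)+3/2)/(4u^4)<0$.

Next, $a_2^2=a_1^3+a_1^4-a_1^5=1+(a_1-1)(1+a_1+a_1^2-a_1^4)$. This is at least $1$ for $a_1\le\sqrt2$, and it decreases for $a_1\ge\sqrt2$. Direct evaluation gives the following values.

| $\theta$ | $a_2$ | $v_*$ |
|---|---|---|
| $0.5$ | $>1$ | $1.2807\ldots$ |
| $0.59$ | $0.6836\ldots$ | $1.3376\ldots$ |
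| $0.6$ | $0.5663\ldots$ | $1.3440\ldots$ |

On $[0.5,0.59]$ we therefore have $\xi(a_2)+\xi_*>\xi(0.68)+\xi(1.28)>0$. At $\theta=0.6$ we have $\xi(a_2)+\xi_*<\xi(0.57)+\xi(1.345)<0$. Let $\theta_2$ be the first zero of $\xi(a_2)+\xi_*$.

For $\theta\in(\theta_1,\theta_2]$, write

$$\Phi=\Xi\circ F\circ Q,\qquad Q(\xi)=(1-\xi^2)/\rho^2,\quad \Xi(w)=\xi(\sqrt w).$$

For $|\xi|\le\xi_*$, the number $u=\sqrt{Q(\xi)}$ lies in $[v_*,a_1]\subset(1,\varphi)$. So $\Phi$ is even and analytic, and its only critical point is a nondegenerate one at $0$. Its range is $[\xi(a_2),\xi_*]\subseteq[-\xi_*,\xi_*]$. It fixes $\xi_*$ with multiplier $m(v_*)^2>1$.

The function $\xi''/\xi'=3/(3v+1)-1/(2+2v)$ is strictly decreasing, so $\operatorname{Sch}\xi<0$ and $\operatorname{Sch}\Xi(w)<3/(8w^2)$. Using $wF'/F=m(u)$ and the chain rule, we get

$$\operatorname{Sch}\Phi(\xi)<\frac3{2\xi^2}\left[\Big(\frac{m(u)\,\xi^2}{1-\xi^2}\Big)^2-1\right].$$

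Since $\xi^2/(1-\xi^2)=a_1^2/u^2-1<\varphi^2/u^2-1$,

$$\frac{|m(u)|\,\xi^2}{1-\xi^2}<\frac{(u-1)(1+3u)(\varphi+u)}{2u^2(u+\varphi-1)}=1-\frac{(\varphi-u)(u^2+2\varphi u+1)}{2u^2(u+\varphi-1)}<1 .$$

Thus $\operatorname{Sch}\Phi<0$. □

We can now state the main result.

**Theorem 3.** *Let $\theta_1=(16-2\sqrt{19})/15$, and let $\theta_2\in(0.59,0.6)$ be as in Lemma 6.*

1. *Every $\theta\in(0,\theta_1)$ is admissible.*
2. *No $\theta\ge(\sqrt5-1)/2$ is admissible, but open intervals of admissible values accumulate at $(\sqrt5-1)/2$.*
3. *The admissible values contain an open dense subset of $(0,\theta_2)$.*
4. *Almost every $\theta\in(0,\theta_2)$ is either attracting, and hence admissible, or expanding, and hence inadmissible already for skew-symmetric matrices.*
5. *The inadmissible values in $(0,\theta_2)$ contain a set of positive Lebesgue measure.*

**Proof.** *Part 1.* Since $\theta_1<1/2$, Lemma 6 shows that $F$ maps $[1,a_1^2]$ into itself with negative Schwarzian derivative. By (A), the attracting fixed point $v_*^2$ attracts $1$ or $a_1^2$. In both cases $a_k\to v_*$, and Theorem 1 applies.

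*Part 2.* Let $\theta\ge1/\varphi$. Take $n=1$, $M=0$ and $q=1$, and start at any $\mu$-center. After one iteration $v=1/\rho\ge\varphi$. The next step gives $x^+=x(1+v^{-1}-v)\le0$.

Now let $\theta\uparrow1/\varphi$. Then $a_k\to0$ for each fixed $k\ge2$. Let $k(\theta)$ be the first $k\ge2$ with $a_k\ge1$. It is finite because $f(v)\ge v/\rho$ on $(0,1]$, and it tends to infinity. It is locally constant wherever $a_{k(\theta)}>1$. Hence $a_{k(\theta)}=1$ for values of $\theta$ arbitrarily close to $1/\varphi$. At these values the critical point is periodic, with multiplier zero. Each of them lies in an open interval of attracting values.

*Parts 3 and 4.* For some $\theta\in(0.5,0.59)$ we have $a_2=1$, so $\Phi$ has a fixed point with multiplier zero. Thus (B) applies on $[\theta',\theta_2]$ for every $\theta'\in(\theta_1,1/2)$. By (A), a hyperbolic attracting cycle of $\Phi$ attracts the critical point, so the corresponding $\theta$ is attracting. Together with Part 1 and Theorem 1, this proves Part 3.

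Suppose now that $\Phi$ is Collet–Eckmann and satisfies (16). The products of the $m_j$ agree, up to bounded factors, with the derivatives of the iterates of $\Phi$ at its critical value. Therefore $\liminf k^{-1}\sum_{j=1}^k\log|m_j|>0$.

For odd $j$, $|m_j|$ is bounded away from zero. For even $j$, it is comparable to both $|\xi(a_j)|$ and $|\Phi'(\xi(a_j))|$. So (16) implies (5) for small $\sigma$. Part 4 follows from Theorems 1 and 2.

*Part 5.* We apply (C) at $\theta_2$ to $f$ in the coordinate $y=\log v^2$, that is, to

$$y\mapsto\log P(\exp(y/2))-\log(1-\theta).$$

In terms of $v$, take the interval $[f(a_1+\varepsilon)-\varepsilon,\ a_1+\varepsilon]$, evaluated at $\theta_2$ with a small $\varepsilon>0$. It is mapped into its interior for all $\theta$ near $\theta_2$.

At $\theta_2$, every cycle lies in $[a_2,a_1]$ and meets $[a_2,v_*]$, the domain of $\Phi$. The critical point and the endpoints of that domain land on the repelling fixed point. By (A), all cycles are repelling.

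The first series in (C) converges because $m_j=m(v_*)<-1$ for $j\ge3$. The second is $(1-\theta_2)^{-1}$ times

$$1+\frac1{m_1}\left(1+\frac1{m_2\,(1-1/m(v_*))}\right).$$

From $1.56<a_1<1.59$ and $0.56<a_2<0.69$ we get $m_1<-12$ and $m_2>1/3$. So this expression exceeds $2/3$.

Hence the Collet–Eckmann parameters in $(0,\theta_2)$ have positive measure. None of them is attracting, so by Part 4 almost all of them are inadmissible. □

## 4. Numerical results

The two scalar maps account for the figures in [12, Table 2]. That test has $n=50$ and $x^0=s^0=e$. Its matrix consists of twenty diagonal blocks $\begin{bmatrix}0&1+4\kappa\\1&0\end{bmatrix}$ and ten blocks $[1]$. As printed, the first kind of block has a negative determinant, so it is not a $P_*(\kappa)$-matrix and Theorem 1 does not apply to it.

For $\kappa>0$, however, the run can be computed exactly. Substitution in (2) shows that $x_1=s_2=\mu_ka_k^2$ and $x_2=s_1=1$ in each $2\times2$ block, where the Newton system has determinant $-4\kappa x_1\neq0$. In each $1\times1$ block, $x=s=\sqrt{\mu_k}\,b_k$. Therefore

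$$(x^k)^Ts^k=(1-\theta)^k\,(40a_k^2+10b_k^2),$$

independently of $\kappa$.

For $\theta=0.05$ we have $a_k^2\to1.051266$ and $b_k^2\to1.051940$. The gap first falls below $10^{-4}$ at $k=257$, where it equals $9.9016\times10^{-5}$. These are the iteration count and the gap that [12] reports for this direction, for each of the four values of $\kappa$.

## 5. Conclusions and remarks

For the direction $e-v^2$, every constant update below $0.4854$ is eventually safe on all strictly feasible $P_*(\kappa)$-LCPs. The supremum of the eventually safe constants is $(\sqrt5-1)/2$, but safety is not monotone in $\theta$. Below $\theta_2$, it is decided for almost every $\theta$ by the critical orbit of a single interval map.

Theorems 1 and 2 remain valid between $\theta_2$ and $(\sqrt5-1)/2$, but we have not proved that they cover almost every value in that short range. Values with a neutral cycle, such as $\theta_1$, are also left open. It would be of interest to determine which other transformations of the centering equation have an admissible set that is not an interval.
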